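# Bias of Bayes estimators beyond the integrability condition: the exponent 3/2 in exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai, Matsuda and Kubokawa (2024) showed that a fixed smooth prior can remove the $O(n^{-1})$ bias of the posterior mean only if an integrability condition holds. We determine which polynomial rates become attainable without this condition when the prior may depend on the sample size $n$. The models are smoothly parameterized i.i.d. full exponential families of dimension $p$. We construct smooth proper priors whose bias is $O(n^{-3/2}(\log n)^2)$ at almost every parameter value. When integrability fails, the exponent $3/2$ is optimal. Moreover, for $1<a\le 3/2$, the smallest possible Hausdorff dimension of the set where the bias is not $O(n^{-a})$ is then exactly $p-3+2a$. The lower bounds cover all sequences of priors on a fixed compact set, and all sequences with locally uniform posterior risk $O(n^{-1})$. The results apply to the gamma model and to standard deviations in a random effects model.

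## 1. Introduction

### 1.1. Background

The posterior mean typically has a frequentist bias of order $n^{-1}$. Hartigan (1965) showed that this term vanishes when the prior solves $\nabla\log\pi=\phi$, where the vector field $\phi$ is determined by the Fisher information. Miyata and Yanagimoto (2024) identified models in which the squared Jeffreys prior is a solution. Sakai, Matsuda and Kubokawa (2024) extended the equation to non-i.i.d. models and showed that, on a rectangle, it is solvable exactly when $\partial_i\phi_j=\partial_j\phi_i$ for all $i,j$. They found that this *integrability condition* fails for the shape and scale of a gamma distribution, and concluded that no asymptotically unbiased prior independent of $n$ exists there.

Existing ways around the obstruction change the estimator. Firth (1993) adjusts the score equation. Iba (2024) corrects the posterior mean using posterior cumulants and a data-dependent quasi-prior. Yano (2026) replaces the posterior by the invariant measure of a diffusion, and obtains bias $o(n^{-1})$ without integrability.

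### 1.2. Motivation and contributions

These results leave open how small the bias of a genuine posterior mean can be if the prior depends on $n$ but not on the data. The usual expansions do not answer this question. Such a prior may be discrete, or may oscillate on the scale of the posterior.

We make three contributions for full exponential families. First, an explicit perturbation of a smooth prior gives bias $O(n^{-3/2}(\log n)^2)$ almost everywhere, whether or not integrability holds. Second, at almost every point where integrability fails, no exponent above $3/2$ is attainable. Third, for each exponent in $(1,3/2]$ we find the exact minimal dimension of the exceptional set. The lower bounds require either a common compact support or posterior risk $O(n^{-1})$. They do not require the priors to have densities.

Several ideas come from earlier work. Approximating a vector field by a gradient away from thin walls is the first step in the Lusin type theorem of Alberti (1991). Our covering argument is of the kind used by Falconer (1994) for sets with large intersections. The orthogonality relation behind our lower bounds also underlies the incompatibility of Bayes and unbiased estimation (Blackwell and Girshick, 1954), and recovering a prior from its posterior mean goes back to Diaconis and Ylvisaker (1979). The main new step is Proposition A.1. It shows that small bias on a ball of radius of order $(\log n/n)^{1/2}$ forces a smoothed version of the prior to solve Hartigan's equation approximately.

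## 2. Main results

### 2.1. Priors with small bias almost everywhere

We first describe the setting and the construction. Proofs are given in Appendix A.

**Assumption 1.** The observations are i.i.d. with density $\exp\{\eta\cdot T(y)-\psi(\eta)\}$ with respect to a $\sigma$-finite measure. The parameter $\eta$ ranges over an open subset $H\subset\mathbb R^p$ of the natural parameter space, and $V=\nabla^2\psi$ is positive definite. The parameter of interest is $\theta=g(\eta)$, where $g:H\to\Theta\subset\mathbb R^p$ is a $C^\infty$ diffeomorphism.

Let $I(\theta)$ be the Fisher information, with inverse $(I^{jk})$, and put
$$
\phi_i=\sum_{j,k}I^{jk}\,\partial_k I_{ij},\qquad
\Omega=\{\theta:\partial_i\phi_j(\theta)\ne\partial_j\phi_i(\theta)\text{ for some }i,j\}.
$$
The integrability condition says that the open set $\Omega$ is empty.

A *sequence of priors* is a sequence of nonrandom $\sigma$-finite measures $\Pi_n$ for which the posterior and its mean $\hat\theta^B$ exist almost surely. Let $\theta^*$ denote a draw from the posterior. The bias and its exceptional sets are
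$$
b_n(\theta)=E_\theta\hat\theta^B-\theta,\qquad
\mathcal E_a=\Big\{\theta:\limsup_{n\to\infty} n^a|b_n(\theta)|=\infty\Big\}.
$$

**Assumption 2.** At least one of the following holds:

(i) all $\Pi_n$ are supported in one compact subset of $\Theta$;

(ii) the posterior risk satisfies $E_\theta|\theta^*-\theta|^2=O(n^{-1})$, uniformly on compact subsets of $\Theta$.

Fix a smooth positive probability density $\pi_0$ on $\Theta$ with finite fourth moment. Let $\hat\theta^B_0$ be its posterior mean, and put $v=\phi-\nabla\log\pi_0$. For large $k$ and $2^k\le n<2^{k+1}$, construct a prior as follows.

1. Put $\rho_k=k^{2/3}2^{-k/2}$, and choose a mesh $h_k\to0$ with $\rho_k/h_k\to0$.
2. Take a smooth $h_k$-periodic sawtooth $S_k$ such that $|S_k|\le h_k$ and $S_k'=1$ at distance at least $\rho_k$ from $h_k\mathbb Z$.
3. Set
$$
\pi_n(\theta)\propto\pi_0(\theta)\exp\Big[\sin\Big\{\sum_{j=1}^p v_j(\theta)S_k(\theta_j)\Big\}\Big].\tag{1}
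$$

The sine only serves to keep the perturbation bounded.

**Theorem 1.** *Under Assumption 1, the priors (1) satisfy Assumption 2(ii), and $E_\theta|\hat\theta^B-\hat\theta^B_0|=o(n^{-1/2})$ uniformly on compact sets. Moreover:*

*(a) If $h_k=k^22^{-k/2}$, then $b_n(\theta)=O(n^{-3/2}(\log n)^2)$ for Lebesgue almost every $\theta$, and $b_n=O(n^{-1}(\log n)^2)$ uniformly on compact sets.*

*(b) If $1<a<3/2$ and $h_k=2^{-(a-1)k}$, then $\dim_H\mathcal E_a\le p-3+2a$.*

### 2.2. Lower bounds for sequences of priors

The next two theorems show that both exponents in Theorem 1 are optimal.

**Theorem 2.** *Under Assumptions 1 and 2, almost every $\theta\in\Omega$ satisfies*
$$
\limsup_{n\to\infty}n^a|b_n(\theta)|=\infty\quad\text{for all }a>3/2.
$$

**Theorem 3.** *Under Assumptions 1 and 2, let $1<a\le3/2$ and let $U\subset\Omega$ be open and nonempty. Then $\mathcal E_a\cap U$ is residual in $U$, and*
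$$
\dim_H(\mathcal E_a\cap U)\ge p-3+2a.
$$

Combining Theorems 1(b) and 3 gives the exact trade-off.

**Corollary 1.** *Suppose that Assumption 1 holds and $\Omega\ne\emptyset$. For $1<a\le3/2$,*
$$
\min_{(\Pi_n)}\dim_H\mathcal E_a=p-3+2a,
$$
*where the minimum is over the sequences satisfying Assumption 2.*

In particular, let $\Theta'$ be an open box that meets $\Omega$ and has compact closure in $\Theta$. Applying Theorem 1 to $\Theta'$ shows that $p-3+2a$ is the minimum of $\dim_H(\mathcal E_a\cap\Theta')$ over *all* sequences of priors on the closed box.

**Remark 1 (Origin of the exponent).** Inside $\Omega$, a gradient can approximate $\phi$ on a cell of side $h$ only to order $h$. This leaves a bias of order $h/n$. The likelihood blurs cells smaller than about $n^{-1/2}$, which suggests the limit $n^{-3/2}$. Theorem 2 shows that rougher priors do not improve the exponent.

**Remark 2 (Scope).** As with superefficiency, the gain in Theorem 1 is not uniform in $\theta$, and we make no claim about small samples. We do not determine the best subpolynomial factor multiplying $n^{-3/2}$, or whether bias $o(n^{-1})$ is attainable at every point of $\Omega$. Curved exponential families are not covered.

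## 3. Examples

The calculations for both examples are in Appendix B.

**Example 1 (Gamma distribution).** Let $\theta$ consist of the shape and the scale. This is the nonexistence example of Sakai, Matsuda and Kubokawa (2024), and in fact $\Omega=\Theta$. Nevertheless, the priors of Theorem 1(a) give second-order unbiasedness at almost every $\theta$. Under Assumption 2, the optimal almost-everywhere exponent is $3/2$. For $1<a\le3/2$, the minimal dimension of $\mathcal E_a$ is $2a-1$.

**Example 2 (Balanced random effects model).** Let $y_{ij}=\beta+u_i+\epsilon_{ij}$ for $i\le n$ and $j\le q$, where $q\ge2$ is fixed. The variables $u_i\sim N(0,\tau^2)$ and $\epsilon_{ij}\sim N(0,\sigma^2)$ are independent. Sakai, Matsuda and Kubokawa (2024) obtained an asymptotically unbiased prior for $(\beta,\tau^2,\sigma^2)$. For $\theta=(\beta,\tau,\sigma)$, however, $\Omega=\Theta$. Under Assumption 2, the optimal almost-everywhere exponent is again $3/2$, and the minimal dimension of $\mathcal E_a$ is $2a$ for $1<a\le 3/2$.

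## Appendix A. Proofs of the main results

### A.1. Notation and preliminary facts

Write
$$
t=n^{-1/2},\qquad r=t\sqrt{\log n},\qquad \mu=\nabla\psi,\qquad \hat\eta=\mu^{-1},\qquad \eta^*=g^{-1}(\theta^*).
$$
Let $X$ be the sample mean of $T$. The coordinates $\theta$, $\eta$ and $x=\mu(\eta)$ are related by diffeomorphisms, and we regard $b_n$, $\Pi=\Pi_n$ and subsets of $\Theta$ as defined in any of them.

Estimates hold for large $n$, uniformly over a fixed compact set of parameters. Positive constants $c,C$ may change from line to line. We use the standard bounds
$$
E_\eta|X-\mu(\eta)|^j=O(t^j),\qquad P_\eta(|X-\mu(\eta)|>u)\le Ce^{-cnu^2}\quad(0<u\le1).\tag{2}
$$

Suppose a smooth positive prior has densities $\pi$, $e^w$ and $m$ in the three coordinate systems. Put
$$
G(x)=g'(\hat\eta(x)),\qquad \kappa=-G^{-1}\operatorname{div}G,\qquad(\operatorname{div}G)_i=\sum_j\partial_jG_{ij}.
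$$
The divergence, with respect to the prior, of the Fisher gradient of $\theta_i$ does not depend on coordinates. Computing it in each system gives
$$
\{I^{-1}(\nabla\log\pi-\phi)\}_i=e^{-w}\operatorname{div}(e^wV^{-1}\nabla g_i)=\{G(\nabla\log m-\kappa)\}_i.\tag{3}
$$
Since $G=I^{-1}(\partial\mu/\partial\theta)^{\mathsf T}$, it follows that $\phi\cdot d\theta-\kappa\cdot dx=d\log(\pi/m)$. Thus $\Omega$ is also the set where $\kappa$ has nonzero curl.

### A.2. Proof of Theorem 1

We first truncate the posterior. The prior density is bounded below on $B(\eta,t)$. Jensen's inequality on this ball shows that the marginal density of the sample is at least $ct^p$ times its density under $\eta$. Hence, for $f\ge0$,
$$
E_\eta f(X,\eta^*)\le Ct^{-p}\int E_{\eta'}f(X,\eta')\,\Pi(d\eta').\tag{4}
$$
In particular, $E_\eta|\theta^*|^4\le Ct^{-p}$.

Let $\mathcal A=\{|X-\mu(\eta)|\le L_1r\}$. By (2), $P_\eta(\mathcal A^c)\le Cn^{-cL_1^2}$. If $L_2/L_1$ is large, then $P_{\eta'}(\mathcal A)\le Cn^{-cL_2^2}$ whenever $|\eta'-\eta|\ge L_2r$. To see this, let $u$ be the direction of $\eta'-\eta$. The law of $u\cdot X$ increases stochastically along the ray from $\eta$ in direction $u$, so it suffices to apply (2) at $\eta+L_2ru$.

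By (4) and the Cauchy–Schwarz inequality, we may therefore choose $L_1,L_2$ so that
$$
E_\eta\big[(1+|\theta^*|^2)\,1\{\mathcal A^c\text{ or }|\eta^*-\eta|>L_2r\}\big]=O(n^{-3}).
$$
From now on we restrict the sample to $\mathcal A$ and the posterior to $B(\eta,L_2r)$. The same truncation is valid for $\pi_0$.

The truncated posterior density is at most $Ct^{-p}\exp(-cn|\eta'-\hat\eta(X)|^2)$. Together with (2), this proves Assumption 2(ii). The truncated posteriors under $\pi_n$ and $\pi_0$ have density ratio $1+O(h_k)$, so
$$
E_\theta|\hat\theta^B-\hat\theta^B_0|=O(h_kt).\tag{5}
$$

Let $\mathcal W_k$ be the set of $\theta$ with some coordinate within $2\rho_k$ of $h_k\mathbb Z$, and suppose $\theta\notin\mathcal W_k$. On $B(\theta,\rho_k)$, each derivative of $\log\pi_n$ is bounded uniformly in $n$, and $\nabla\log\pi_n=\phi+O(h_k)$. Since $\rho_k/r\to\infty$, Laplace's method applies uniformly to the truncated posterior. With the right-hand sides evaluated at $\hat\eta=\hat\eta(X)$, it gives
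$$
E(\eta^*-\hat\eta\mid X)=t^2V^{-1}\nabla(w-\tfrac12\log\det V)+O(t^3),\qquad
E\{(\eta^*-\hat\eta)^{\otimes2}\mid X\}=t^2V^{-1}+O(t^3).
$$
By Taylor expansion of $\hat\eta$, the first two moments of $(\hat\eta-\eta)1_{\mathcal A}$ are $-\frac12t^2V^{-1}\nabla\log\det V$ and $t^2V^{-1}$, up to $O(t^3)$. Expanding $g$ now yields
$$
nb_{n,i}=\nabla g_i\cdot V^{-1}\nabla(w-\log\det V)+\operatorname{tr}(V^{-1}\nabla^2g_i)+O(t).
$$
Because $\operatorname{div}V^{-1}=-V^{-1}\nabla\log\det V$, the leading term is the middle expression in (3). Therefore
$$
b_n(\theta)=O(h_k/n)\qquad(\theta\notin\mathcal W_k).
$$
The same expansion shows that $\hat\theta_0^B$ has bias $O(n^{-1})$. With (5), this proves the uniform bound in (a).

It remains to estimate $\limsup_k\mathcal W_k$ inside a bounded set. In (a), the volume of $\mathcal W_k$ is $O(\rho_k/h_k)=O(k^{-4/3})$, so the Borel–Cantelli lemma applies. In (b), $\mathcal W_k$ is covered by $O(h_k^{-1}\rho_k^{1-p})$ cubes of side $\rho_k$. The series $\sum_kh_k^{-1}\rho_k^{1-p+s}$ converges for $s>p-3+2a$, which gives the dimension bound. ∎

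### A.3. Auxiliary lemmas for the lower bounds

Assumptions 1 and 2 are in force for the rest of Appendix A. They imply $E_\eta|\hat\theta^B|\le C$ on compact sets.

We use three classical inequalities for a polynomial $P$ of degree at most $d$ (see Borwein and Erdélyi, 1995, Chapter 5). Here $\|\cdot\|$ is the supremum norm on $[-1,1]$.

- *Bernstein:* $|P(iu)|\le e^{d|u|}\|P\|$ for real $u$.
- *Markov:* $\|P'\|\le d^2\|P\|$.
- *Remez:* if $|P|\le1$ on $[-1,1]$ outside a set of length $s\le1$, then $\|P\|\le e^{Cd\sqrt s}$.

The function $A_n(\eta)=E_\eta\hat\theta^B$ extends holomorphically to small imaginary parts, with
$$
A_n(\eta+iy)=\frac{E_\eta(\hat\theta^Be^{iny\cdot X})}{E_\eta e^{iny\cdot X}},\qquad |A_n(\eta+iy)|\le Ce^{Cn|y|^2}.\tag{6}
$$
The bound holds because $\operatorname{Re}\psi(\eta+iy)=\psi(\eta)+O(|y|^2)$. Let $g_\eta(z)$ be the Taylor polynomial of degree six of $z\mapsto g(\eta+z)$.

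**Lemma A.1.** *Let $1<a\le2$. There is a constant $C_0$ for which the following hold.*

*(a) If $|b_n|\le n^{-a}$ on $B(\eta,r)$, then $|A_n(\eta+iy)-g_\eta(iy)|\le Cn^{-a+C_0|y|/r}$ for real $|y|\le r$.*

*(b) If $|b_n(\eta)|>n^{-a}$, then $|b_n|>n^{-a}/4$ on a cube of side $cr/(\log n)^2$ contained in $B(\eta,Cr)$.*

*(c) If $|b_n|\le Cn^{-a}$ on all but a fraction $o(1)$ of $B(\eta,r)$, then $|b_n(\eta)|\le n^{-a+o(1)}$.*

*Proof.* By (6), $A_n(\eta+rz)-g_\eta(rz)$ is bounded by $n^C$ on the complex polydisc $\max_j|z_j|\le2$. By Cauchy's estimate, some polynomial $P$ of degree at most $C_0\log n$ approximates it within $n^{-3}$ on the unit polydisc. Since $r^7=o(n^{-3})$,
$$
|b_n(\eta+rz)-P(z)|\le2n^{-3}\qquad(z\in[-1,1]^p).
$$
For (a), apply Bernstein's inequality along the line in direction $y$. For (b), apply Markov's inequality in each coordinate, near a point where $|P|$ is largest on $[-1,1]^p$. For (c), polar coordinates show that some diameter of the ball meets the excluded set in a fraction $o(1)$ of its length. Apply Remez's inequality on that diameter. ∎

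For any $x\in\mu(H)$, define $\Pi(d\eta\mid x)\propto e^{n\{\eta\cdot x-\psi(\eta)\}}\Pi(d\eta)$ whenever this can be normalized. Call $x$ *regular* if this distribution exists and
$$
\int|g(\eta)-g(\hat\eta(x))|^2\,\Pi(d\eta\mid x)\le C_Rt^2,
$$
where $C_R$ is a sufficiently large constant.

**Lemma A.2.** *There is a constant $K_0$ such that the following holds for each fixed $K$ and all large $n$. If $|b_n|\le t$ on $B(x_0,(K+K_0)r)$, then every point of $B(x_0,Kr)$ is within distance $t$ of a regular point.*

*Proof.* Suppose first that Assumption 2(ii) holds. Under the parameter with mean $x$, the event $|X-x|\le t$ has probability at least $c$, by the central limit theorem. On this event, the integral of $|\theta^*-g(\hat\eta(X))|^2$ is $O(t^2)$. Hence some point of $B(x,t)$ is regular.

Now suppose that Assumption 2(i) holds. The function
$$
F(x)=n^{-1}\log\int e^{n\{\eta\cdot x-\psi(\eta)\}}\Pi(d\eta)
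$$
is smooth and convex on $\mathbb R^p$, and $\nabla F(x)=E(\eta^*\mid x)$ is bounded uniformly in $n$. If $|\nabla F-\xi|\le\omega$ on $B(x,\rho)$, then $E(e^{n\rho u\cdot(\eta^*-\xi)}\mid x)\le e^{n\rho\omega}$ for every unit vector $u$. Consequently,
$$
E(|\eta^*-\xi|^2\mid x)\le C\{\omega+(n\rho)^{-1}\}^2.\tag{7}
$$
Put $\Delta=|\nabla F-\hat\eta|$. By (7) with $\rho=t$, it suffices to prove $\Delta\le Ct$ on $B(x_0,(K+1)r)$.

*Step 1: $\Delta=o(1)$ uniformly on $B(x_0,(K+K_0-1)r)$.* Otherwise, along a subsequence, there are points $x_n\to x_\infty$ in such balls with $\Delta(x_n)\ge c$. Passing to a further subsequence, the functions $F_n(z)=\{F(x_n+tz)-F(x_n)\}/t$ converge locally uniformly to a convex function $F_\infty$.

If $F_\infty$ is differentiable at $z$ and $z_n\to z$, then $\nabla F_n(z_n)\to\nabla F_\infty(z)$ (Rockafellar, 1970, Theorem 24.5). By (7) with $\rho=t^{3/2}$, the posterior at $x_n+tz_n$ concentrates at $\nabla F_\infty(z)$. This point lies in the common compact support, and $\hat\theta^B(x_n+tz_n)\to g(\nabla F_\infty(z))$.

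Put $\eta_\infty=\hat\eta(x_\infty)$. We use the bias bound at the mean $x_n+tu$, the central limit theorem and the extended continuous mapping theorem. They give
$$
E\,g(\nabla F_\infty(Y))=g(\eta_\infty),\qquad Y\sim N(u,V(\eta_\infty)),
$$
for every $u\in\mathbb R^p$. The normal location family is complete and $g$ is injective, so $\nabla F_\infty=\eta_\infty$ almost everywhere. Thus $F_\infty$ is linear and $\nabla F(x_n)\to\eta_\infty$, a contradiction.

*Step 2: a quadratic improvement.* Let $C_1$ be large and $t\le\omega\le1/2$. Suppose that $\Delta\le\omega$ and $|b_n|\le t$ on $B(x_1,C_1t\sqrt{\log(1/\omega)})$. We claim that
$$
\Delta(x_1)\le C(t+\omega^2).\tag{8}
$$
Put $\eta_1=\hat\eta(x_1)$. For $|\eta-\eta_1|\le t$, the bounds (2) and (7) give $E_\eta|\eta^*-\eta_1|^2\le C\omega^2$. Linearizing $g$ at $\eta_1$ and using the bias bound, we obtain
$$
|E_\eta\nabla F(X)-\eta_1|\le S:=C(t+\omega^2)\qquad(|\eta-\eta_1|\le t).\tag{9}
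$$
The divergence of $\eta\mapsto E_\eta\nabla F(X)$ is $nE_\eta[\{X-\mu(\eta)\}\cdot\nabla F(X)]$. By the divergence theorem and (9), it is at most $pS/t$ at some $\eta_2\in B(\eta_1,t)$. Put $x_2=\mu(\eta_2)$, $Y=(X-x_2)/t$, and
$$
\Phi(z)=\{F(x_2+tz)-F(x_2)\}/t-z\cdot\nabla F(x_2).
$$
Then $\Phi$ is convex, $0\le\Phi(z)\le z\cdot\nabla\Phi(z)$, and $E_{\eta_2}\{Y\cdot\nabla\Phi(Y)\}\le pS$.

For each $z$, we have $\Phi\ge\Phi(z)$ on a half-space whose boundary contains $z$. For bounded $z$, the Berry–Esseen theorem shows that $Y$ lies in this half-space with probability at least $c$. Hence $\Phi\le CS$ on any fixed ball. By convexity, $|\nabla\Phi|\le CS$ on any fixed ball as well. Convexity also gives
$$
|\nabla\Phi(z)|\le z\cdot\nabla\Phi(z)+\max_{|u|\le1}\Phi(u),
$$
so $E_{\eta_2}|\nabla\Phi(Y)|\le CS$. By (9), $|\nabla F(x_2)-\eta_1|\le CS$. Finally, $\nabla F(x_1)-\nabla F(x_2)=\nabla\Phi((x_1-x_2)/t)=O(S)$, which proves (8).

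*Step 3: iteration.* By Step 1 we may start from a small constant $\omega_0$. Put $\omega_{j+1}=\omega_j^{3/2}$. While $\omega_j^2\ge t$, (8) improves $\Delta\le\omega_j$ to $\Delta\le\omega_{j+1}$ on a smaller ball. At the first $j$ with $\omega_j^2<t$, we have $\omega_j\ge t^{3/4}$, and (8) gives $\Delta\le Ct$. The losses of radius, $C_1t\sqrt{\log(1/\omega_j)}$, grow geometrically, so their sum is $O(r)$. This determines $K_0$. ∎

Write $\eta_0=\hat\eta(x_0)$. The likelihood ratio of $\eta$ to $\eta_0$ is
$$
\Lambda(x,\eta)=\exp[n\{(\eta-\eta_0)\cdot x-\psi(\eta)+\psi(\eta_0)\}].
$$

**Lemma A.3.** *For each $L\ge1$ there are $L'$ and $K$ with the following property. Suppose every point of $B(x_0,Kr)$ is within $t$ of a regular point, and put $\mathcal N=B(\eta_0,L'r)$. After multiplying $\Pi$ by a constant,*
$$
\Pi(B(\eta_0,Ct))\ge c,\qquad\Pi(\mathcal N)\le n^{o(1)},\qquad
\int_{\mathcal N^c}(1+|g(\eta)|)\sup_{|x-x_0|\le3Lr}\Lambda(x,\eta)\,\Pi(d\eta)\le n^{-3}.
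$$

*Proof.* Put
$$
D(x,\eta)=\psi(\eta)-\psi(\hat\eta(x))-x\cdot\{\eta-\hat\eta(x)\}\ge0,\qquad J(x)=\int e^{-nD(x,\eta)}\Pi(d\eta).
$$
If $x$ is regular, half of its posterior mass lies in $B(\hat\eta(x),Ct)$. Therefore, whenever $|x'-x|\le3t$,
$$
J(x)/2\le\Pi(B(\hat\eta(x),Ct))\le C'J(x').\tag{10}
$$
Normalize $J=1$ at a regular point within $t$ of $x_0$. Applying (10) along chains of $O(\sqrt{\log n})$ regular points gives $J\le n^{o(1)}$ at every regular point within $t$ of $B(x_0,Kr)$. If $K$ is large relative to $L'$, then $O((\log n)^{p/2})$ of the balls in (10) cover $\mathcal N$. This proves the first two bounds.

Choose regular points $x_1,\dots,x_{2p}$ within $t$ of the points $x_0\pm5\sqrt p\,Lre_i$, where the $e_i$ are the coordinate vectors. For every $\eta$ there is a $j$ such that
$$
(\eta-\eta_0)\cdot(x_j-x)\ge Lr|\eta-\eta_0|\qquad(|x-x_0|\le3Lr).
$$
Thus $\Lambda(x,\eta)\le n^{-LL'}\sum_j\Lambda(x_j,\eta)$ for $\eta\notin\mathcal N$. By regularity,
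$$
\int(1+|g(\eta)|)\Lambda(x_j,\eta)\,\Pi(d\eta)\le CJ(x_j)e^{nD(x_j,\eta_0)}\le n^{CL^2+o(1)}.
$$
It remains to choose $L'$ large, and then $K$. ∎

### A.4. An approximate solution of Hartigan's equation

**Proposition A.1.** *Fix a compact set $\mathcal C\subset\mu(H)$, $1<a\le2$ and $0<\varepsilon<a-1$. There are a constant $K$ and functions $W_n:\mu(H)\to[-\infty,\infty]$ such that the following holds for large $n$. If $x_0\in\mathcal C$ and $|b_n|\le n^{-a}$ on $B(x_0,Kr)$, then $W_n$ is finite and smooth near $x_0$, and*
$$
|\nabla W_n(x_0)-\kappa(x_0)|\le n^{1-a+\varepsilon}.
$$

*Proof.* Choose $\sigma\ge4$ with $4C_0/\sigma\le\varepsilon/2$. Put $L=4\sigma$ and $\gamma(z)=\exp\{-|z|^2/(2\sigma^2)\}$. Let $0\le\zeta\le1$ be smooth, equal to one on $B(0,1)$ and zero outside $B(0,2)$. Define
$$
W_n(x)=\log\int E_\eta\Big\{\gamma\Big(\frac{X-x}{t}\Big)\zeta\Big(\frac{X-x}{Lr}\Big)\Big\}\Pi(d\eta).
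$$
Take $K$ so large that Lemmas A.2 and A.3 apply, and Lemma A.1(a) applies at every $\eta\in\mathcal N$. Normalize $\Pi$ as in Lemma A.3, which does not change $\nabla W_n$. By that lemma, the marginal measure of $B(x_0,3Lr)$ is finite and the integral defining $W_n(x_0)$ is positive. Hence $W_n$ is finite and smooth near $x_0$.

Put
$$
Z=(X-x_0)/t,\qquad\langle f\rangle=\int_{\mathcal N}E_\eta f\,\Pi(d\eta),\qquad\delta=n^{1/2-a+\varepsilon/2}.
$$
Then $t^3\le\delta\le t$. Write $u\lesssim u'$ for $|u|\le n^{o(1)}u'$. A *test function* $\chi$ is a fixed polynomial times $\gamma$. Test functions and their derivatives are evaluated at $Z$.

*Step 1: orthogonality.* By the definition of the posterior mean,
$$
\int E_\eta\Big[\chi\,\zeta\Big(\frac{X-x_0}{Lr}\Big)\{\hat\theta^B-g(\eta)\}\Big]\Pi(d\eta)=0.
$$
Lemma A.3 and $E_{\eta_0}|\hat\theta^B|\le C$ show that the integral converges absolutely and that $\mathcal N^c$ contributes $O(n^{-3})$. Also, $|\chi|\le n^{-7}$ wherever the cutoff differs from one. Therefore
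$$
\langle\chi\,\{\hat\theta^B-g(\eta)\}\rangle\lesssim n^{-3}.\tag{11}
$$

*Step 2: eliminating the estimator.* Write $\chi(z)=\int\hat\chi(y)e^{iy\cdot z}dy$, where $\hat\chi$ is a polynomial times $e^{-\sigma^2|y|^2/2}$. The integral of $(1+|y|)^6|\hat\chi(y)|$ over $|y|>4\sqrt{\log n}/\sigma$ is $O(n^{-7})$. For the remaining $y$, (6) and Lemma A.1(a) give
$$
E_\eta(e^{iy\cdot Z}\hat\theta^B)=E_\eta(e^{iy\cdot Z})\,g_\eta(ity)+O(n^{-a+\varepsilon/2}).
$$
Integrate against $\hat\chi$, substitute into (11), and divide by $t$. The Taylor terms of orders four to six contribute $\lesssim t^3$, so
$$
\sum_{1\le|\alpha|\le3}\frac{t^{|\alpha|-1}}{\alpha!}\langle\partial^\alpha g(\eta)\,\partial^\alpha\chi\rangle\lesssim\delta.\tag{12}
$$

*Step 3: moving the coefficients from $\eta$ to $X$.* Regard the coefficients as functions of the mean, and extend them from a neighborhood of $\mathcal C$ to smooth compactly supported functions. Let $[j]$ denote any finite sum of terms $f(X)\partial^\alpha\chi$ with $|\alpha|=j$, where the $f$ are such functions and do not depend on $n$ or $x_0$. For any such $f$,
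$$
E_\eta\{f(X)\chi\}-f(\mu(\eta))E_\eta\chi=tE_\eta[1]+t^2E_\eta([0]+[1]+[2])+O(t^3).\tag{13}
$$
To verify this, expand $f(X)$ to second order about $\mu=\mu(\eta)$. With $d=\mu(\eta+ity)-\mu(\eta)$, we have
$$
E_\eta\{e^{iy\cdot Z}(X-\mu)\}=E_\eta(e^{iy\cdot Z})\,d,\qquad
E_\eta\{e^{iy\cdot Z}(X-\mu)^{\otimes2}\}=E_\eta(e^{iy\cdot Z})\{d^{\otimes2}+t^2V(\eta+ity)\}.
$$
Expanding in $ty$ and integrating against $\hat\chi$ as in Step 2 gives (13), with the coefficients on the right evaluated at $\mu$. Applying that formula to its own right-hand side moves them to $X$.

Substituting (13) into (12), we find that every test function satisfies
$$
\langle G(X)\nabla\chi\rangle+t\langle[2]\rangle+t^2\langle[1]+[2]+[3]\rangle\lesssim\delta.\tag{14}
$$

*Step 4: removing the higher derivatives.* All brackets in (14) are $\lesssim1$. Since $G(X)=G(x_0)+O(t|Z|)$ and $G(x_0)$ is invertible, every test function satisfies
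$$
\langle\nabla\chi\rangle\lesssim t.\tag{15}
$$
Derivatives of test functions are test functions. Freezing coefficients at $x_0$ therefore gives $\langle[j]\rangle\lesssim t$ for $j\ge1$. Now (14) improves to
$$
\langle G(X)\nabla\chi\rangle\lesssim\delta+t^2.\tag{16}
$$
The identity $z_l\partial_j\partial_k\chi=\partial_j(z_l\partial_k\chi)-1_{\{j=l\}}\partial_k\chi$ and (15) show that $\langle Z_l\partial_j\partial_k\chi\rangle\lesssim t$. Hence, by Taylor expansion,
$$
\langle f(X)\partial_j\partial_k\chi\rangle-f(x_0)\langle\partial_j\partial_k\chi\rangle\lesssim t^2.
$$
Applying (16) to $\partial_k\chi$ now gives $\langle\partial_j\partial_k\chi\rangle\lesssim\delta+t^2$, and so $\langle[2]\rangle\lesssim\delta+t^2$. A last use of (14) yields
$$
\langle G(X)\nabla\chi\rangle\lesssim\delta.\tag{17}
$$

*Step 5: the gradient of $W_n$.* Let $P$ be the quadratic Taylor polynomial of $G^{-1}$ at $x_0$. The entries of $P(x_0+tz)$ are polynomials in $z$ with bounded coefficients. By linearity, we may apply row $i$ of (17) to $P_{ki}(x_0+tz)\gamma(z)$ and sum over $i$. Since $\kappa_k=\sum_{i,j}G_{ij}\partial_j(G^{-1})_{ki}$, the result is
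$$
\langle\nabla\gamma\rangle+t\kappa(x_0)\langle\gamma\rangle+t^2\kappa'(x_0)\langle Z\gamma\rangle\lesssim\delta.
$$
The third term is $\lesssim t^3$, by (15) and $z\gamma=-\sigma^2\nabla\gamma$. Lemma A.3 gives $\langle\gamma\rangle\ge c$. Discarding $\mathcal N^c$ and the cutoff as in Step 1, we obtain
$$
\nabla W_n(x_0)=-\frac{t^{-1}\langle\nabla\gamma\rangle+O(n^{-2})}{\langle\gamma\rangle+O(n^{-2})}.
$$
Therefore $\nabla W_n(x_0)-\kappa(x_0)\lesssim\delta/t=n^{1-a+\varepsilon/2}$. ∎

Each point of $\Omega$ has arbitrarily small closed cubic neighborhoods $\mathcal C$, in mean coordinates, on which $|\partial_1\kappa_2-\partial_2\kappa_1|\ge c$ after relabeling the coordinates. It suffices to prove Theorems 2 and 3 in the interior of such a cube. A *square* will mean a square in $\mathcal C$ with sides parallel to the first two axes.

**Corollary A.1.** *Let $1<a\le2$ and $0<\nu<a-1$. There is a constant $K$ such that, for large $n$, the boundary of every square of side at least $n^{-\nu}$ passes within $Kr$ of a point where $|b_n|>n^{-a}$.*

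*Proof.* Choose $0<\varepsilon<a-1-\nu$. If the conclusion fails for a square of side $\ell$, Proposition A.1 applies along its whole boundary. Since $\oint\nabla W_n\cdot dx=0$, Green's theorem for $\kappa$ gives
$$
c\ell^2\le\Big|\oint\kappa\cdot dx\Big|=\Big|\oint(\kappa-\nabla W_n)\cdot dx\Big|\le4\ell\,n^{1-a+\varepsilon}.
$$
For large $n$, this contradicts $\ell\ge n^{-\nu}$. ∎

### A.5. Proof of Theorem 2

Fix $3/2<a'<a<2$, and suppose that $\mathcal C\setminus\mathcal E_a$ has positive measure. Then, for some $M$, the set
$$
\{x\in\mathcal C:|b_n(x)|\le Mn^{-a}\text{ for all }n\ge M\}
$$
has a Lebesgue density point $x_0$ in the interior of $\mathcal C$. By Lemma A.1(c), for every fixed $K$,
$$
\sup_{B(x_0,Kr)}|b_n|\le n^{-a+o(1)}.
$$
Now apply Corollary A.1, with exponent $a'$ and $\nu=1/2$, to the square of side $t$ centered at $x_0$. It gives a point within $O(r)$ of $x_0$ where $|b_n|>n^{-a'}$, a contradiction. Letting $a$ decrease to $3/2$ along a sequence completes the proof. ∎

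### A.6. Proof of Theorem 3

Fix $p-1<s<p-3+2a$. Choose $a'<a$ and $0<\nu<a'-1$ with $s<p-1+2\nu$. Note that $\nu<1/2$. For large $n$, the sets
$$
O_n=\{x\in\operatorname{int}\mathcal C:|b_n(x)|>n^{-a'}/4\}
$$
are open, and $\limsup_nO_n\subset\mathcal E_a$. Put $h=n^{-\nu}$, $R=t\log n$ and $\rho=t/(\log n)^2$.

*Step 1: many small cubes in $O_n$.* Fix a closed cube $Q\subset\operatorname{int}\mathcal C$ of side $\lambda$, and let $n$ be large. Pack $Q$ with a grid of at least $c(\lambda/h)^p$ cells of side $4h$. In each cell, take squares centered on the cell in the first two coordinates. Let their side lengths run through $[h,2h]$ in steps of $2R$. Let their other $p-2$ coordinates run through a grid of spacing $R$ in the middle half of the cell.

The boundaries of these squares are at distance at least $R$ from each other. By Corollary A.1 and Lemma A.1(b), the $R/4$-neighborhood of each boundary contains a closed cube of side $\rho$ inside $O_n\cap Q$. We obtain
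$$
M_n\ge c\lambda^p/(hR^{p-1})
$$
small cubes, at mutual distance at least $R/2$. In particular, $\bigcup_{n\ge m}O_n$ is open and dense in $\operatorname{int}\mathcal C$ for every large $m$. This proves that $\mathcal E_a$ is residual there.

A ball of diameter $d\ge h$ meets a fraction at most $C(d/\lambda)^p$ of the small cubes. A ball of diameter $d\le h$ meets at most $C(1+d/R)^{p-1}$ of them, which is a fraction at most $C\lambda^{-p}h(R+d)^{p-1}$. Because $p-1<s<p-1+2\nu$, the last quantity is $o(d^s)$ uniformly for $\rho\le d\le h$.

Thus, for large $n$, every ball of diameter $d\in[\rho,\lambda]$ meets a fraction at most $C_*(d/\lambda)^s$ of the small cubes, where $C_*\ge1$ depends only on $p$. The same choice of $s$ gives $M_n\rho^s\to\infty$.

*Step 2: the covering argument.* Suppose that $\mathcal E_a\cap\mathcal C$ has $s$-dimensional Hausdorff measure zero. Put $c_0=1/(2C_*)$, and fix a closed cube $Q_0\subset\operatorname{int}\mathcal C$. Cover $\mathcal E_a\cap\mathcal C$ by open balls $B_i$ of diameters $d_i>0$ with $\sum_id_i^s\le c_0\operatorname{side}(Q_0)^s$. Call a cube $Q$ *light* if
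$$
\sum_{i:\,B_i\cap Q\ne\emptyset}d_i^s\le c_0\operatorname{side}(Q)^s.
$$
Then $Q_0$ is light.

Apply Step 1 to a light cube $Q$ of side $\lambda$. All balls meeting $Q$ have $d_i\le\lambda$. Those with $d_i\ge\rho$ together meet at most half of the small cubes. Every other ball meets at most one small cube. Hence, for one of the remaining small cubes, the sum above is at most $2c_0\lambda^s/M_n\le c_0\rho^s$. So $Q$ contains a light cube of side $\rho$ inside $O_n$, for every large $n$.

Iterating gives nested light closed cubes that shrink to a point of $\limsup_nO_n$. This point lies in some $B_i$. That ball meets arbitrarily small light cubes, which contradicts $d_i>0$. Hence $\dim_H(\mathcal E_a\cap\mathcal C)\ge s$, and we let $s$ increase to $p-3+2a$. ∎

## Appendix B. Derivations for the examples

### B.1. Gamma distribution

Assumption 1 holds with $T(y)=(\log y,y)$. Let $\alpha$ be the shape, $\beta$ the scale, and $f(\alpha)=\alpha(\log\Gamma)''(\alpha)$. As computed by Sakai, Matsuda and Kubokawa (2024), $\phi_1$ does not depend on $\beta$, and $\phi_2=-2f/\{\beta(f-1)\}$. The representation
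$$
f(\alpha)=\int_0^\infty\frac{u/\alpha}{1-e^{-u/\alpha}}\,e^{-u}\,du
$$
shows that $f>1$ and $f'<0$. Hence $\partial_\alpha\phi_2-\partial_\beta\phi_1=2f'/\{\beta(f-1)^2\}$ is negative everywhere.

### B.2. Balanced random effects model

Take a group as one observation. Assumption 1 holds with $T$ consisting of the group mean, its square, and the within-group sum of squares. Put $s=\sigma^2$ and $\lambda=\sigma^2+q\tau^2$. In the coordinates $(\beta,\lambda,s)$, the inverse information is $\operatorname{diag}\{\lambda/q,\,2\lambda^2,\,2s^2/(q-1)\}$.

As in (3), the one-form $\phi\cdot d\theta$ differs by an exact form from the one-form $\xi$ determined by
$$
\sum_j\{\xi_jI^{jj}\partial_jf+\partial_j(I^{jj}\partial_jf)\}=0\qquad\text{for }f=\beta,\ \sqrt s,\ \sqrt{\lambda-s}.
$$
Solving these equations gives $\xi_\beta=0$, $\xi_s=-3/(2s)$, and
$$
\lambda^2\xi_\lambda=-2\lambda+\frac{\lambda^2}{2(\lambda-s)}+\frac{1}{2(q-1)}\Big(s+\frac{s^2}{\lambda-s}\Big).
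$$
Thus $\partial_s\xi_\lambda>0=\partial_\lambda\xi_s$ whenever $\lambda>s>0$, and $\Omega=\Theta$.
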